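# Empirical optimal transport on fractals: Anomalous rates and distributional limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p>1$, the null limit of the empirical $p$-Wasserstein distance found by Tameling, Sommerfeld and Munk vanishes when the support is rectifiably connected. We determine what replaces it on a class of spaces that includes the Sierpiński gasket and carpet. Near equality of measures, $W_p^p$ is comparable to the $a$-th power of a dual Sobolev norm, where $a=q/(q-1)$, $q$ solves $p=\beta(q)/(q-1)$, and $\beta(q)$ is the $q$-walk dimension. On the gasket and the carpet this gives, for every $p>1$, the exact rate $n^{-a/(2p)}$, which lies strictly between $n^{-1/2}$ and $n^{-1/(2p)}$. The ordinary bootstrap adapts to this rate. On the gasket we prove a limit law for every $p>1$ and identify the limit up to one constant. We also show that the walk dimension of a diffusion is the critical exponent in Talagrand's transport inequality.

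*MSC subject classification:* Primary 60F05, 49Q22, 28A80; Secondary 62G09, 31E05

*Keywords:* Wasserstein distance, degenerate limit law, walk dimension, Sierpiński gasket, bootstrap

## 1 Introduction

The Wasserstein distance of order $p\ge1$ between probability measures on a metric space $(X,d)$ is defined by
$$W_p^p(\nu_1,\nu_0)=\min_\pi\int d(x,y)^p\,d\pi(x,y),$$
where $\pi$ runs over the couplings of $\nu_1$ and $\nu_0$. Let $P_n$ be the empirical measure of $n$ independent observations from $P$. Tests and confidence sets based on $W_p$ require the asymptotic law of $W_p(P_n,P)$.

Two scalings are well understood. On the real line, quantile functions give limits for $\sqrt n\,W_p(P_n,P)$ under conditions on the tails and the density (del Barrio et al., 1999, 2005; Berthet and Fort, 2019). The possible rates on the line are studied by Bobkov and Ledoux (2019). On finite spaces (Sommerfeld and Munk, 2018), and on countable spaces under a summability condition (Tameling et al., 2019), the scaling is $n^{1/(2p)}$:
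$$\sqrt n\,W_p^p(P_n,P)\xrightarrow{\mathscr D}\sup\{G(f): f(x)-f(y)\le d(x,y)^p\text{ on }\operatorname{supp}P\}.\tag{1}$$
Here $G$ is the $P$-Brownian bridge. Hundrieser et al. (2022) extended (1) to more general spaces under a Donsker condition.

Tameling et al. noted that the limit in (1) can be zero, and that their method does not pass to continuous measures by discretization. Indeed, if $p>1$ and the support is connected by rectifiable curves, only constants are feasible in (1). The survey of del Barrio et al. (2025) discusses this degenerate case. Feng and Mordant (2026) study fluctuations of the quadratic cost on flat tori. For a connected support of dimension between one and two, covering arguments (Weed and Bach, 2019; Dedecker et al., 2026) and the central limit theorem only give
$$n^{-p/2}\lesssim\mathbb E W_p^p(P_n,P)\lesssim n^{-1/2}.$$
To our knowledge, even the exponent was unknown for the Sierpiński gasket.

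On smooth spaces, $W_p$ is controlled by a dual Sobolev norm of the same order $p$ (Peyre, 2018; Ledoux, 2017; Ambrosio et al., 2019). We show that on fractals such a comparison still holds, but the order changes from $p$ to a smaller number $a$ determined by the geometry. This number fixes both the rate and the limit. For example, if $P$ is uniform on the gasket and $p=\log5/\log2$, we obtain
$$n\,W_p^p(P_n,P)\xrightarrow{\mathscr D}\kappa_p\sum_{i\ge1}\frac{\xi_i^2}{\lambda_i},\tag{2}$$
where the $\xi_i$ are independent standard normal variables and the $\lambda_i$ are the nonzero Neumann eigenvalues of Kigami's Laplacian.

Section 2 contains the comparison theorem, the rates, the subsequential limits and the consistency of the bootstrap. Its assumptions are a Poincaré inequality and a capacity bound, and no self-similarity is used. Section 3 gives the full limit law on the gasket for every $p>1$ and shows that calibration by (1) can fail on large finite spaces. The longer proofs are in the appendix. We do not prove convergence along the full sequence for the carpet, and in one borderline dimension we determine the rate only up to a logarithmic factor.

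## 2 Distributional Limits

### 2.1 Energies on metric measure spaces

Let $(X,d)$ be compact with diameter one. Let $\mu$ be a probability measure with $\mu(B(x,r))\asymp r^Q$ for $0<r\le1$, where $Q>0$. Balls are open, $g_B$ is the $\mu$-average of $g$ over $B$, and a function $h$ is identified with the measure $h\mu$. The constants $c,C>0$ may change from line to line.

Fix $1<q<\infty$ and $\beta\ge q$. A *$(q,\beta)$-energy* consists of a linear space $\mathcal F\subset C(X)$ containing the constants, and finite Borel measures $\Gamma(g)$, $g\in\mathcal F$, with total mass $\mathcal E(g)$. We require the following.

* **(E1)** For each Borel set $A$, the map $g\mapsto\Gamma(g)(A)^{1/q}$ is a seminorm. It vanishes at $g$ if $A$ is open and $g$ is constant on $A$. Moreover $g^+\in\mathcal F$ and $\mathcal E(g^+)\le C\mathcal E(g)$.
* **(E2)** For each ball $B=B(x,r)$, we have $\int_B|g-g_B|^q\,d\mu\le Cr^\beta\,\Gamma(g)(B(x,Cr))$.
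* **(E3)** For each ball there is $\phi\in\mathcal F$ with $1_{B(x,r)}\le\phi\le1_{B(x,2r)}$ and $\mathcal E(\phi)\le Cr^{Q-\beta}$.

The classical example is $\Gamma(g)=|\nabla g|^q\mu$ with $\beta=q$. Fractal examples are given in Section 2.3. Throughout we set
$$p=\frac{\beta}{q-1},\qquad a=\frac q{q-1},\qquad\text{so that}\qquad 1<a\le p,\quad pq=p+\beta .\tag{3}$$
For a linear functional $\nu$ on $\mathcal F$ that vanishes on constants, let
$$\|\nu\|_*=\sup\{\nu(g):\mathcal E(g)\le1\}.$$

For a bounded Borel function $f$, put
$$Df(x)=\sup_y\,[f(y)-f(x)-d(x,y)^p]\ge0,\qquad\Lambda(f)=\int Df\,d\mu .$$
Kantorovich duality then reads
$$W_p^p(\nu_1,\nu_0)=\sup_f\Big\{\int f\,d(\nu_1-\nu_0)-\int Df\,d\nu_0\Big\}.\tag{4}$$

### 2.2 Main Results

In this subsection $X$ carries a $(q,\beta)$-energy. Constants may depend on a fixed number $L\ge1$.

**Theorem 2.1.** *Let $\rho_0,\rho_1$ be probability densities with $L^{-1}\le\rho_0\le L$. Then*
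$$W_p^p(\rho_1,\rho_0)\le C\|\rho_1-\rho_0\|_*^a .$$
*If also $\rho_1\le L$, then $W_p^p(\rho_1,\rho_0)\ge c\|\rho_1-\rho_0\|_*^a$.*

The proof is in Appendix A.1. From now on let $P=\rho\mu$ with $L^{-1}\le\rho\le L$. Let $P_n^*$ be the empirical measure of $n$ independent draws from $P_n$.

**Theorem 2.2.**

*a) The expected cost satisfies*
$$\mathbb EW_p^p(P_n,P)\asymp\begin{cases}n^{-a/2}&\text{if }Q<2\beta/q,\\ n^{-p/Q}&\text{if }Q>2\beta/q.\end{cases}$$

*b) Let $Q<2\beta/q$. Then $G$ has a version with $0<\|G\|_*<\infty$ almost surely. Every sequence of sample sizes tending to infinity has a subsequence along which*
$$n^{a/2}\,W_p^p(P_n,P)\xrightarrow{\mathscr D}\Psi(G),$$
*where $\Psi$ is a continuous convex functional with $c\|\cdot\|_*^a\le\Psi\le C\|\cdot\|_*^a$.*

*c) Let $Q<2\beta/q$ and $0<\alpha<1$. If $c_n^*$ is the conditional $(1-\alpha)$-quantile of $W_p(P_n^*,P_n)$, then along the full sequence*
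$$\mathbb P\big(W_p(P_n,P)\le c_n^*\big)\to1-\alpha .$$

**Remark 2.3.** The condition $Q<2\beta/q$ holds whenever $Q<2$. The procedure in c) needs no knowledge of $Q$, $q$, $\beta$ or the energy. If $Q=2\beta/q$, the proof places the expectation between $cn^{-a/2}$ and $Cn^{-a/2}(\log n)^a$.

*Proof of Theorem 2.2.*

**1. Small scales.** By Christ (1990) there are nested finite partitions $\mathcal P_k$ of $X$, up to a null set, with $\mathcal P_0=\{X\}$. Their cells have diameter at most $C2^{-k}$ and measure comparable to $2^{-kQ}$. For a signed measure $\nu$, let $\Pi_k\nu$ be the function equal to $\nu(A)/\mu(A)$ on each $A\in\mathcal P_k$.

Apply (E2) to a ball around each cell and sum. The balls have bounded overlap, so
$$\|g-\Pi_kg\|_{L^q}\le C2^{-k\beta/q}\mathcal E(g)^{1/q}.$$
Hölder's inequality now gives
$$\|\Pi_k\rho-\rho\|_*\le C2^{-k\beta/q},\qquad\|\Pi_{k+1}\nu-\Pi_k\nu\|_*\le C2^{-k\beta/q}\|\Pi_{k+1}\nu\|_{L^a}.\tag{5}$$

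Choose $K$ with $2^{KQ}\le n<2^{(K+1)Q}$. Cells of level at most $K$ have expected counts bounded below. Binomial moment bounds therefore give
$$\mathbb E|P_n(A)-P(A)|^a\le C(\mu(A)/n)^{a/2}\tag{6}$$
for these cells.

Put $\rho_{n,k}=\rho+\Pi_k(P_n-P)$, and let $\Omega_{n,k}$ be the event that $(2L)^{-1}\le\rho_{n,k}\le2L$. Moving mass within cells shows $W_p(P_n,\Pi_KP_n)\le C2^{-K}$. On $\Omega_{n,k}$ we apply Theorem 2.1 to $\Pi_KP_n$ and $\rho_{n,k}$, whose difference is
$$(\Pi_K\rho-\rho)+(\Pi_K-\Pi_k)(P_n-P).$$
By (5) and (6), for $k\le K$,
$$\mathbb E\big[W_p^p(P_n,\rho_{n,k});\Omega_{n,k}\big]\le Cn^{-p/Q}+Cn^{-a/2}\Big(\sum_{l=k}^{K}2^{l(Q/2-\beta/q)}\Big)^a.\tag{7}$$

For $k=0$ this proves the upper bounds in a). Any $n$ balls of radius $cn^{-1/Q}$ cover at most half of the mass of $P$, so $W_p^p(P_n,P)\ge cn^{-p/Q}$. The other lower bound will follow from b) and Fatou's lemma.

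Assume from now on that $Q<2\beta/q$, which means $a/2<p/Q$. For fixed $k$ we have $\mathbb P(\Omega_{n,k})\to1$. Hence (7) gives
$$n^{a/(2p)}W_p(P_n,\rho_{n,k})\to0\quad\text{in probability, as }n\to\infty\text{ and then }k\to\infty.\tag{8}$$

**2. Large scales.** Let $H_k$ be the finite-dimensional space of $\mathcal P_k$-measurable functions with mean zero. Define the convex functionals
$$S_\varepsilon(h)=\varepsilon^{-a}\sup_f\Big\{\varepsilon\int fh\,d\mu-\int Df\,dP\Big\}.\tag{9}$$
On any bounded subset of $H_k$, Theorem 2.1 and (4) give $c\|h\|_*^a\le S_\varepsilon(h)\le C\|h\|_*^a$ for small $\varepsilon$. The constants do not depend on $k$ or on the subset.

By convexity and a diagonal argument, along a subsequence of $\varepsilon=n^{-1/2}$ the $S_\varepsilon$ converge locally uniformly on every $H_k$. The limit $\Psi$ is convex and obeys the same bounds. It is therefore Lipschitz on $\|\cdot\|_*$-bounded sets and extends to the closure $\mathbb B$ of $\bigcup_kH_k$.

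Suppose that $\rho'$ is a probability density with $|\rho'/\rho-1|\le\eta<1$. By (4), for small $\varepsilon$ the number $\varepsilon^{-a}W_p^p(\rho'+\varepsilon h,\rho')$ lies between the two values $(1\pm\eta)S_\varepsilon(h/(1\pm\eta))$. Thus, along the subsequence,
$$\varepsilon^{-a}W_p^p(\rho_\varepsilon+\varepsilon h_\varepsilon,\rho_\varepsilon)\to\Psi(h)\tag{10}$$
whenever $\rho_\varepsilon\to\rho$ uniformly and $h_\varepsilon\to h$ in $H_k$.

Let $G_k$ equal $G(1_A)/\mu(A)$ on $A\in\mathcal P_k$. By (5), the $G_k$ converge in $a$-th mean in $\mathbb B$. Since $\int gG_k\,d\mu=G(\Pi_kg)$, the limit is a version of $G$. It is almost surely nonzero because $\mathcal F$ contains nonconstant functions.

The multinomial central limit theorem and (10) give $n^{a/2}W_p^p(\rho_{n,k},P)\xrightarrow{\mathscr D}\Psi(G_k)$. Together with (8) and the triangle inequality, this proves b).

**3. The bootstrap.** Conditioning on the sample shows that (6) also holds for $P_n^*$. Hence (8) holds for $P_n^*$ and $\rho+\Pi_k(P_n^*-P)$. Conditionally on the sample, $\sqrt n\,\Pi_k(P_n^*-P_n)$ converges in law to $G_k$. By (10), the conditional law of $n^{a/2}W_p^p(P_n^*,P_n)$ converges in probability to the law of $\Psi(G)$, along the same subsequence.

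Gaussian measures are log-concave (Borell, 1974), so $z\mapsto\log\mathbb P(\Psi(G)\le z)$ is concave. It is finite for $z>0$, since centered balls in the separable space $\mathbb B$ have positive probability. There is no atom at zero. Thus $\Psi(G)$ has a continuous distribution function, and the coverage probability tends to $1-\alpha$ along the subsequence. Every sequence has such a subsequence, which proves c). ∎

### 2.3 Examination of the conditions (E1)–(E3)

**The gasket and the carpet.** With normalized Hausdorff measure, both spaces carry a $(q,\beta(q))$-energy for every $q\in(1,\infty)$. For the gasket see Section 3.1. For the standard planar carpet this is due to Murugan and Shimizu (2025). In both cases $\beta(q)>q$ (Kajino and Shimizu, 2024a).

The $q$-walk dimension $\beta(q)$ has a discrete description. On the approximating graph of mesh $\delta$, minimize $\sum_{x\sim y}|f(x)-f(y)|^q$ over functions with values $0$ and $1$ at two corners of the gasket, or on two opposite sides of the carpet. The minimum is comparable to $\delta^{\beta(q)-Q}$.

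The graph has about $\delta^{-Q}$ edges, so comparing $\ell^q$-norms shows that $\beta$ is continuous. Restricting the sum to a straight segment gives $\beta(q)\le Q+q-1$. Consequently, for every $p>1$ the equation
$$p=\beta(q)/(q-1)\tag{11}$$
has a solution $q$. Since $Q<2$, Theorem 2.2 applies, and its rate shows that the solution is unique. Since $1<a<p$, neither classical scaling gives a nondegenerate limit on these spaces, for any $p>1$.

**Diffusions.** Suppose that $X$ carries a strongly local regular Dirichlet form with two-sided sub-Gaussian heat kernel estimates and walk dimension $\beta$. Then (E1)–(E3) hold with $q=2$ (Grigor'yan et al., 2015), and (3) gives $p=\beta$ and $a=2$. The walk dimension can thus be recovered from optimal transport.

**Corollary 2.4.** *Let $X$ carry a $(2,\beta)$-energy and let $s\ge1$. There is a constant $C$ with*
$$W_s^s(\nu,\mu)\le C\int\log\frac{d\nu}{d\mu}\,d\nu\qquad\text{for all probability measures }\nu\ll\mu$$
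*if and only if $s\ge\beta$.*

The proof is in Appendix A.1.

## 3 Limiting Distribution for the Sierpiński Gasket

### 3.1 Explicit limits

Let $V_0=\{v_0,v_1,v_2\}$ be the vertices of an equilateral triangle of side one, and let $F_i(x)=(x+v_i)/2$. The gasket is the compact set $X=\bigcup_iF_i(X)$. We give it the Euclidean metric and the uniform measure $\mu$, so that $Q=\log_23$. For a word $w$ of length $k$, write $F_w=F_{w_1}\circ\dots\circ F_{w_k}$ and $X_w=F_w(X)$. Let $V_k=\bigcup_{|w|=k}F_w(V_0)$.

We use the following known result (Herman et al., 2004; Cao et al., 2022; Kajino and Shimizu, 2024a,b). For each $q\in(1,\infty)$ there are a number $R>1$ and a permutation-invariant norm $|\cdot|$ on $\mathbb R^{V_0}$ modulo constants such that $E(u)=|u|^q$ satisfies
$$E(u)=R\min\Big\{\sum_iE(U\circ F_i):U\in\mathbb R^{V_1},\ U|_{V_0}=u\Big\}.\tag{12}$$
The norm can be chosen to satisfy Clarkson's inequalities, so $E$ is strictly convex and continuously differentiable. The walk dimension is $\beta(q)=\log_2(3R)>Q$.

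Put
$$\mathcal E(g)=\lim_k R^k\sum_{|w|=k}E(g\circ F_w),$$
an increasing limit, and let $\mathcal F$ be the space of continuous functions of finite energy. The numbers $R^{|w|}\mathcal E(g\circ F_w)$ define a measure on infinite words, and $\Gamma(g)$ is its image in $X$.

Condition (E1) follows from these definitions. Since $R>1$, summing over generations gives $\operatorname{osc}_{X_w}g\le C\mathcal E(g\circ F_w)^{1/q}$. Disjoint cells of level $k$ are at distance at least $c2^{-k}$. Therefore
$$|g(x)-g(y)|^q\le Cs^{\beta-Q}\,\Gamma(g)(B(x,Cs))\qquad\text{if }d(x,y)\le s,\tag{13}$$
which implies (E2). For (E3), take $2^{-k}$ comparable to $r/10$, extend the indicator of $V_k\cap B(x,3r/2)$ by repeated minimization in (12), and truncate to $[0,1]$.

For a continuous density $\rho>0$, define
$$\|\nu\|_{*,\rho}=\sup\Big\{\nu(g):\int\rho\,d\Gamma(g)\le1\Big\}.$$

**Theorem 3.1.** *Let $p>1$, let $q$ solve (11), and put $a=q/(q-1)$. There is a constant $\kappa_p\in(0,\infty)$ such that the following holds for every $P=\rho\mu$ on the gasket with continuous $\rho>0$.*

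*a) **(One sample)** As $n\to\infty$,*
$$n^{a/2}\,W_p^p(P_n,P)\xrightarrow{\mathscr D}\kappa_p\|G\|_{*,\rho}^a .$$

*b) **(Two sample)** If $P_m'$ is an independent empirical measure from $P$ and $\min(n,m)\to\infty$, then*
$$\Big(\frac{nm}{n+m}\Big)^{a/2}W_p^p(P_n,P_m')\xrightarrow{\mathscr D}\kappa_p\|G\|_{*,\rho}^a .$$

For $q=2$ one has $R=5/3$ and $p=\log_25$, and $\mathcal E$ is the standard Dirichlet form (Kigami, 2001). Expanding $G$ in its eigenfunctions gives (2).

The theorem rests on a deterministic statement, proved in Appendix A.2.

**Proposition 3.2.** *For every bounded $h$ with mean zero, $S_\varepsilon(h)\to\kappa_p\|h\|_{*,\rho}^a$ as $\varepsilon\downarrow0$.*

*Proof of Theorem 3.1.* The proposition identifies every limit $\Psi$ in the proof of Theorem 2.2, which gives a). It also shows that (10) holds for all $\varepsilon\to0$. For b), take $\varepsilon^2=1/n+1/m$. Then $\varepsilon^{-1}\Pi_k(P_n-P_m')\xrightarrow{\mathscr D}G_k$. Apply (10), and apply (8) to each sample. ∎

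### 3.2 Approximation by finite spaces

Suppose that an observation in $X_w$, $|w|=k$, is recorded as the pixel $F_w(v_0)$. Rounding both $P_n$ and $P$ changes $W_p$ by at most $2^{1-k}$. Theorem 3.1 therefore holds for the rounded data as soon as $2^kn^{-a/(2p)}\to\infty$. Since $Qa<2p$, this allows the number $3^k$ of pixels to be $o(n)$.

The rounded space is finite, so one might calibrate a test by (1). Two pixels $x,y$ are joined by at most $C2^kd(x,y)$ steps of length $2^{-k}$. Hence the feasible functions in (1) are $C2^{-k(p-1)}$-Lipschitz. Chaining over cells, as in the tree bound of Tameling et al. (2019), bounds the expected supremum by
$$C2^{-k(p-1)}\sum_l2^{-l}3^{l/2}\le C2^{-k(p-1)}.$$
The resulting critical value for $W_p^p$ is $O(n^{-1/2}2^{-k(p-1)})=o(n^{-a/2})$. For $p>1$, this test therefore rejects a true null hypothesis with probability tending to one, even when the expected count in every pixel tends to infinity.

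## A Proofs

### A.1 Proofs of Theorem 2.1 and Corollary 2.4

We compare $\Lambda$ with $\mathcal E$ by a Calderón–Zygmund decomposition and a Whitney cover. The threshold of the decomposition depends on the radius. This allows the decomposed measure to be singular, as energy measures on fractals typically are.

**Lemma A.1.** *Let $m$ be a measure with $m(X)\le M$, where $0<M\le1$. There is a $\frac1{10}$-Lipschitz function $\sigma:X\to(0,4]$ such that*
$$\int\sigma^p\,d\mu\le CM,\qquad m(B(x,s))\le s^{p+Q}\quad\text{for all }s\ge\sigma(x).$$
*There is also a finite cover of $X$ by balls $B_k=B(x_k,\sigma_k)$, where $\sigma_k=\sigma(x_k)$, with $\sum_k\sigma_k^{p+Q}\le CM$. Write $l\sim k$ if $2B_l\cap2B_k\ne\emptyset$. Each $k$ has at most $C$ such neighbors, and they satisfy $\sigma_l\asymp\sigma_k$.*

*Proof.* Call $B(y,s)$ heavy if its $m$-measure exceeds $s^{p+Q}$. Then $s<1$. By Vitali's lemma there are disjoint heavy balls $B(y_i,s_i)$ such that every heavy ball meets one of them having at least half its radius. Put
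$$\sigma(x)=\max\Big\{M^{1/p},\ \sup_i\big(4s_i-\tfrac1{10}d(x,y_i)\big)\Big\}.$$
Then $\int\sigma^p\,d\mu\le M+C\sum_is_i^{p+Q}\le CM$. If $B(x,s)$ is heavy, some $i$ has $s\le2s_i$ and $d(x,y_i)\le3s_i$. Hence $\sigma(x)>s$.

Choose a maximal disjoint family of balls $B(x_k,\sigma(x_k)/3)$. It is finite, and the Lipschitz property of $\sigma$ shows that the $B_k$ cover $X$. On $2B_k$ we have $|\sigma-\sigma_k|\le\sigma_k/5$. The remaining claims follow from disjointness and the regularity of $\mu$. ∎

**Lemma A.2.** *Let $M>0$.*

*a) If $\Lambda(f)\le M$, there is $g\in\mathcal F$ with $g\ge f$ and $\|g-f\|_{L^1}+\mathcal E(g)\le CM$.*

*b) If $\mathcal E(g)\le M$, there is a Borel function $f$ with values in $[\min g,\max g]$ and $\|g-f\|_{L^1}+\Lambda(f)\le CM$.*

*Proof.* a) If $M>1$, take $g=\sup f$ and note that $\sup f-f\le1+Df$. Otherwise apply Lemma A.1 to $m=(Df)\mu$, and put $b_k=\sup_{2B_k}f$. For $l\sim k$ and $x\in2B_k$,
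$$b_l-f(x)\le Df(x)+C\sigma_k^p.$$
Averaging over $2B_k$, and exchanging $k$ and $l$, gives
$$\int_{2B_k}(b_k-f)\,d\mu\le C\sigma_k^{p+Q},\qquad|b_l-b_k|\le C\sigma_k^p .$$

Let $\phi_k$ be the function in (E3) for $B_k$, and set
$$\psi_k=\Big(\phi_k-\max_{l<k,\ l\sim k}\phi_l\Big)^+,$$
where an empty maximum is zero. Then $\sum_k\psi_k=\max_k\phi_k=1$. Each $\psi_k$ vanishes outside $2B_k$, and (E1) gives $\mathcal E(\psi_k)\le C\sigma_k^{Q-\beta}$.

The function $g=\sum_kb_k\psi_k$ satisfies $g\ge f$ and $\|g-f\|_{L^1}\le CM$. On $B_k$ it equals $b_k+\sum_{l\sim k}(b_l-b_k)\psi_l$. By (E1) and (3),
$$\Gamma(g)(B_k)\le C\sigma_k^{pq+Q-\beta}=C\sigma_k^{p+Q}.$$
Summing over $k$ proves a).

b) If $M$ exceeds a fixed positive constant, take $f=\int g\,d\mu$ and use (E2). For $M\le1$, apply Lemma A.1 to $m=\Gamma(g)$. By (E2) and (3), for $B=B(x,s)$ with $\sigma(x)\le s\le40$,
$$\frac1{\mu(B)}\int_B|g-g_B|\,d\mu\le Cs^{(\beta+p)/q}=Cs^p.\tag{14}$$
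Let $f=g_{B_k}$ on $B_k\setminus\bigcup_{l<k}B_l$. Then $\|f-g\|_{L^1}\le CM$.

Summing (14) over dyadic radii gives $|f(x)-g_{B(x,s)}|\le Cs^p$ for $4\sigma(x)\le s\le40$. Take $s=4(\sigma(x)+d(x,y))$, which is at least $4\sigma(y)$, and compare $B(x,s)$ and $B(y,s)$ with $B(x,2s)$. This yields
$$|f(x)-f(y)|\le C_1\big(d(x,y)^p+\sigma(x)^p\big).\tag{15}$$
Thus $D(f/C_1)\le\sigma^p$. For $M\le C_1^{-q}$, apply this construction to $C_1g$ and divide the result by $C_1$. ∎

*Proof of Theorem 2.1.* Put $h=\rho_1-\rho_0\ge-L$ and $\rho_\theta=\rho_0+\theta h$. Apply Lemma A.2 a) and let $M\downarrow\Lambda(f)$. Since $g\ge f$, this gives
$$\int fh\,d\mu\le C\|h\|_*\Lambda(f)^{1/q}+CL\,\Lambda(f).\tag{16}$$
Also $\int\rho_0Df\,d\mu\ge\Lambda(f)/L$. For a small fixed $\theta>0$, formula (4) therefore yields
$$W_p^p(\rho_\theta,\rho_0)\le\sup_{z\ge0}\Big\{C\|h\|_*z^{1/q}-\frac z{2L}\Big\}\le C\|h\|_*^a .$$
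Leaving the mass $\theta\rho_1$ in place shows $W_p(\rho_1,\rho_\theta)\le(1-\theta)^{1/p}W_p(\rho_1,\rho_0)$. The triangle inequality now gives the upper bound.

If $\rho_1\le L$, insert the function from Lemma A.2 b) into (4). This gives $W_p^p(\rho_1,\rho_0)\ge\int gh\,d\mu-C\mathcal E(g)$ for every $g\in\mathcal F$. The supremum of the right side is $c\|h\|_*^a$. ∎

*Proof of Corollary 2.4.* Here $p=\beta$. For sufficiency it is enough to treat $s=\beta$, and we use the dual approach of Bobkov and Götze (1999). Since the cost is at most one, we may assume $0\le f\le1$ in (4).

Take $g$ from Lemma A.2 a). Then $\|g\wedge1-f\|_{L^2}^2\le CM$, and (E2) gives $\operatorname{Var}_\mu(g\wedge1)\le CM$. Hence $\operatorname{Var}_\mu f\le C\Lambda(f)$. For $0<t\le1$, the entropy inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\int f\,d(\nu-\mu)\le\frac1t\int\log\frac{d\nu}{d\mu}\,d\nu+t\operatorname{Var}_\mu f .$$
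For a small fixed $t$ the last term is at most $\Lambda(f)$, and (4) applies.

Now let $s<\beta$. Fix a nonconstant $h\in\mathcal F$ with mean zero. The entropy of $\nu=(1+\varepsilon h)\mu$ is $O(\varepsilon^2)$. Lemma A.2 b), applied to a small fixed multiple of $\varepsilon h$, gives $f$ with
$$\operatorname{osc}f\le C\varepsilon,\qquad\varepsilon\int fh\,d\mu-\Lambda(f)\ge c\varepsilon^2 .$$
Fix $\delta>0$ and put $N=\delta^{s-\beta}$. If $\operatorname{osc}f\le\delta^\beta$, then
$$Nf(y)-Nf(x)-d(x,y)^s\le N\,Df(x),$$
as one checks separately for $d(x,y)\le\delta$ and $d(x,y)>\delta$. Thus $W_s^s(\nu,\mu)\ge cN\varepsilon^2$ for small $\varepsilon$. Since $N$ can be arbitrarily large, the inequality fails. ∎

### A.2 Proof of Proposition 3.2

We reduce the problem to a function $\lambda$ of the three corner values, and then show that $\lambda/E$ has a limit at zero. Self-similarity alone would allow this ratio to oscillate on a logarithmic scale. As in renewal theory, an irrationality rules this out: magnifying a corner multiplies its flux by $3$, while a symmetric flux splits into two halves.

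#### The cell problem

Call $f$ *flat* at $v$ if $|f(x)-f(v)|\le2^{-p}d(x,v)^p$ for all $x\in X$. Define
$$\lambda(u)=\inf\{\Lambda(f): f|_{V_0}=u,\ f\text{ is flat at each point of }V_0\}.$$
This function is convex and is invariant under permutations and the addition of constants. Put
$$\gamma=\frac1{3\cdot2^p}=R\,2^{-pq},\qquad U_w=2^{pk}(U\circ F_w)|_{V_0}\quad\text{for }U\in\mathbb R^{V_k},\ |w|=k.$$
We use repeatedly that $D(\varphi\circ f)\le Df$ for nondecreasing 1-Lipschitz $\varphi$.

**Lemma A.3.** *Fix $k\ge0$ and put $b=pq/(p+Q)>1$.*

*a) Let $U\in\mathbb R^{V_k}$ have sufficiently small oscillation. For every $\eta>0$ there is an extension $f$ of $U$, flat at the points of $V_0$, with*
$$\int_{X_w}Df\,d\mu\le\gamma^k\lambda(U_w)+\eta\qquad(|w|=k).$$
*On $X_w$ its values lie between the smallest and the largest value of $U$ on $F_w(V_0)$.*

*b) Let $\Lambda(f)\le t^q$ with $0<t\le1$, and take $g$ from Lemma A.2 a) with $M=t^q$. There is $U\in\mathbb R^{V_k}$ with $|U-g|\le C_kt^b$ on $V_k$ and*
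$$\int_{X_w}Df\,d\mu\ge\gamma^k\lambda(U_w)\qquad(|w|=k).$$
*If $f$ is flat at $v$, then $|f(v)-g(v)|\le Ct^b$.*

*c) Near zero, $cE\le\lambda\le CE$.*

*Proof.* We start with the upper bound in c). By (13), inequality (15) holds on the gasket with $f=g$. Hence $\Lambda(g)\le C\mathcal E(g)$ when $\mathcal E(g)$ is small. Normalize $\sum_iu_i=0$ and take $g=\sum_iu_i\phi_i$, where $\phi_i$ is the function in (E3) for $B(v_i,1/4)$. For small $u$ this function is flat at the corners, so $\lambda(u)\le CE(u)$.

a) Take near minimizers $f_w$ for $\lambda(U_w)$ and truncate each to the range of its corner values. Set $f=2^{-pk}f_w\circ F_w^{-1}$ on $X_w$.

Two cells that meet at a point $v$ are separated there by an angle of $\pi/3$. For $x$ in one and $y$ in the other, $d(x,y)\ge\frac12(d(x,v)+d(v,y))$. Flatness then gives $|f(x)-f(y)|\le d(x,y)^p$. For disjoint cells the same bound holds because the oscillation is small.

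The supremum defining $Df$ on $X_w$ may therefore be restricted to $X_w$, and scaling gives the claimed bound. Flatness at $v_i$ holds in the corner cell by construction, and elsewhere because the oscillation is small.

b) Put $r=t^{q/(p+Q)}$, so that $r^p=t^b$. By (13) and Young's inequality,
$$|g(x)-g(y)|\le Ct\,d(x,y)^{(\beta-Q)/q}\le2^{-p}d(x,y)^p+Cr^p.\tag{17}$$
Since $\|g-f\|_{L^1}\le Cr^{p+Q}$, every ball of radius $r$ contains a point where $0\le g-f\le Cr^p$. This proves the last assertion of b). Together with $f\le g$ and (17), it also shows that $f^c=f+Df$ satisfies $|f^c-g|\le Cr^p$ everywhere.

Let $f_1(y)=\inf_x[f^c(x)+d(x,y)^p]$. Then $f_1\ge f$ and $f_1^c=f^c$, so $Df_1\le Df$. By (17), $|f_1-g|\le Cr^p$.

Let $\varphi(0)=0$, and let $\varphi$ have slope zero within distance $C_2r^p$ of the set $f_1(V_k)$ and slope one elsewhere. If $C_2$ is large, (17) shows that $\varphi\circ f_1$ is flat at every point of $V_k$. Let $U$ be its restriction to $V_k$. Then $|U-g|\le C_kr^p$, and $2^{pk}\varphi\circ f_1\circ F_w$ is a competitor for $\lambda(U_w)$. This proves b).

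Finally, if $f$ is a competitor for $\lambda(u)$ with $\Lambda(f)\le t^q\le1$, then b) and (17) give $|u|\le Ct$. This is the lower bound in c). ∎

Write $\theta=\lambda/E$. Convexity and Lemma A.3 c) imply
$$|\theta(u)-\theta(u')|\le C\frac{|u-u'|}{|u|}\qquad\text{for small }u\ne0\text{ and }|u-u'|\le|u|/2.\tag{18}$$

Let $U$ be the unique minimizer in (12), and put $A_iu=2^p(U\circ F_i)|_{V_0}$. The maps $A_i$ are continuous and commute with multiplication by real numbers. By (12) and Lemma A.3 a),
$$E(u)=\gamma\sum_iE(A_iu),\qquad\lambda(u)\le\gamma\sum_i\lambda(A_iu),\tag{19}$$
the second relation holding for small $u$.

#### Fluxes

The flux $j(u)=\nabla E(u)$ is a homeomorphism onto the plane $\{j_0+j_1+j_2=0\}$. It is odd and homogeneous of degree $q-1$. Its inverse is $\nabla E^*$, where the convex conjugate $E^*$ is strictly convex and differentiable. Differentiating (12) at the corners and at the midpoints gives
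$$j_i(A_iu)=3j_i(u),\qquad j_l(A_iu)+j_i(A_lu)=0\quad(i\ne l).\tag{20}$$
Let $e_i(J)$ be the vector whose flux is $J$ at $v_i$ and $-J/2$ at the other two corners. By symmetry, $A_ie_i(J)=e_i(3J)$.

The next lemma is a Perron–Frobenius statement of the kind discussed by Kajino and Shimizu (2024b). We include a direct proof.

**Lemma A.4.** *As $k\to\infty$,*
$$|A_i^ku-e_i(3^kj_i(u))|=o\big(|e_i(3^kj_i(u))|\big),$$
*uniformly over $u\neq0$ with $|j_i(u)|\ge\frac12\max_l|j_l(u)|$.*

*Proof.* Take $i=0$ and normalize $3j(u)=(1,-\frac12-\delta,-\frac12+\delta)$. By (20), the fluxes of $A_0u$, $A_1u$ and $A_2u$ are, for some $s$,
$$\big(1,-\tfrac12-s,-\tfrac12+s\big),\qquad\big(\tfrac12+s,-\tfrac12-\delta,\delta-s\big),\qquad\big(\tfrac12-s,s-\delta,-\tfrac12+\delta\big).$$
Let $\Theta(s)$ be the sum of the three values of $E^*$. It is strictly convex. The actual $s$ satisfies $\Theta'(s)=0$, because the potential differences around the central hole sum to zero.

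We claim that $|s|<|\delta|$ for $\delta\ne0$. By symmetry let $\delta>0$. The first term of $\Theta$ is even and strictly convex, so its derivative is positive at $\delta$ and negative at $-\delta$.

By symmetry, $\nabla E^*(z,-z,0)=\chi(z)(1,-1,0)$ with $\chi$ increasing. At $s=\delta$ the other two terms of $\Theta'$ sum to $\chi(\frac12+\delta)-\chi(\frac12-\delta)>0$. Hence $\Theta'(\delta)>0$.

At $s=-\delta$, call the second flux $y$ and put $\pi=\nabla E^*(y)$. The third flux is $-(y_1,y_2,y_0)$, so the other two terms of $\Theta'$ sum to $\pi_0+\pi_1-2\pi_2$. The vector
$$-(y_1,y_0,y_2)=y+2\delta(1,1,-2)$$
has the same value of $E^*$ as $y$. Convexity gives $\pi_0+\pi_1-2\pi_2\le0$. Hence $\Theta'(-\delta)<0$, which proves the claim.

The map $\delta\mapsto s$ is continuous. Its iterates therefore tend to zero uniformly on bounded sets, and the lemma follows. ∎

#### Convergence of the ratio

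**Lemma A.5.** *As $u\to0$, $\theta(u)$ converges to a constant $\kappa\in(0,\infty)$.*

*Proof.* Let $\kappa$ and $\kappa^+$ be the lower and upper limits. Both lie in $(0,\infty)$.

*Step 1: the lower limit is attained along symmetric vectors.* Choose $u_n\to0$ with $\theta(u_n)\to\kappa$. We may assume that $|j_0(u_n)|$ is the largest of the three fluxes in absolute value.

Apply Lemma A.3 b) with $k=1$ to near minimizers for $\lambda(u_n)$. This gives $U^n\in\mathbb R^{V_1}$ with oscillation $O(|u_n|)$ and corner values $u_n+o(|u_n|)$. Up to errors $o(E(u_n))$,
$$\kappa E(u_n)\ge\gamma\sum_i\lambda(U^n_i)\ge\kappa\gamma\sum_iE(U_i^n)\ge\kappa E(u_n).$$
All three inequalities are thus asymptotic equalities. In particular $\lambda(U_0^n)=\kappa E(U_0^n)+o(E(u_n))$. Compactness and uniqueness of the minimizer in (12) give $U_0^n=A_0u_n+o(|u_n|)$. Since $|A_0u_n|\asymp|u_n|$ by (20), estimate (18) shows that $\theta(A_0u_n)\to\kappa$.

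Repeating the argument gives $\theta(A_0^ku_n)\to\kappa$ for every fixed $k$. Put $e=e_0(1)$. By Lemma A.4, (18) and a diagonal choice, there are nonzero real numbers $\tau_n\to0$ with
$$\theta(\tau_ne)\to\kappa.$$

*Step 2: every small vector can be steered close to $e$.* Fix $0<\eta<1/2$. Let $O_0$ be the union of the open balls of radius $\eta|e|$ around the three vectors $e_i(1)$. Let $O$ be the set of vectors that some finite composition of the $A_i$ maps into $O_0$. It is open and permutation invariant.

If $e_0(J)\in O$, then $e_0(J/3)\in O$. Also $e_0(-2\cdot3^{-k}J)\in O$ for large $k$, since by Lemma A.4 its image under $A_1^k$ tends to $e_1(J)$.

Consider the classes of those $J$ with $e_0(J)\in O$ in the compact group $(\mathbb R\setminus\{0\})/3^{\mathbb Z}$. They form a nonempty open set that is stable under multiplication by $-2$. Since $\log2/\log3$ is irrational, every backward orbit of this multiplication is dense. The set is therefore the whole group. By compactness, $e_0(J)\in O$ for all sufficiently small $J\ne0$.

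Thus $O$ contains a neighborhood of $\{e_i(J):J_0\le|J|\le3J_0,\ i=0,1,2\}$ for some $J_0>0$. Apply Lemma A.4 at the corner with the largest absolute flux. It follows that $O$ contains a punctured ball $\{0<|u|\le r_0\}$.

*Step 3: the upper limit equals $\kappa$.* By (19), $|A_iu|\le N|u|$ with $N=\gamma^{-1/q}$. The annulus $\mathcal A=\{r_0/N\le|u|\le r_0\}$ is a compact subset of $O$. Hence there is $\ell$ such that each of its points reaches $O_0$ in at most $\ell$ steps. For large $n$ put
$$\bar\theta_n=\sup\{\theta(u):0<|u|\le N^\ell r_0|\tau_n|\},\qquad\Delta=\bar\theta_nE-\lambda.$$
On this ball $\Delta\ge0$, and (19) gives $\Delta(u)\ge\gamma\sum_i\Delta(A_iu)$.

For $u\in\tau_n\mathcal A$, follow the at most $\ell$ steps into $\tau_nO_0$ and discard the other terms. By (18),
$$\Delta(u)\ge c_\eta\big(\bar\theta_n-\theta(\tau_ne)-C\eta\big)^+E(u),\tag{21}$$
where $c_\eta>0$ does not depend on $n$, and $C$ depends on neither $n$ nor $\eta$.

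For smaller $u$, expand both relations in (19) repeatedly and stop each branch when it enters $\tau_n\mathcal A$. No branch can jump over this annulus. The branches not stopped after $k$ steps contribute at most $C(3\gamma)^k=C2^{-pk}$ to $E(u)$. Letting $k\to\infty$ shows that (21) holds for all smaller $u$ as well. Therefore
$$\kappa^+\le\bar\theta_n-c_\eta\big(\bar\theta_n-\theta(\tau_ne)-C\eta\big)^+ .$$
As $n\to\infty$ we have $\bar\theta_n\to\kappa^+$, so $\kappa^+\le\kappa+C\eta$. Finally let $\eta\downarrow0$. ∎

#### Conclusion of the proof

Write $\varepsilon=t^{q-1}$, so that
$$S_\varepsilon(h)=\sup_f\Big\{t^{-1}\int fh\,d\mu-t^{-q}\int Df\,dP\Big\}.$$
Let $\mathcal E_k^+(g)=R^k\sum_{|w|=k}(\max_{X_w}\rho)\,E(g\circ F_w)$, and define $\mathcal E_k^-$ with the minimum of $\rho$. For $g\in\mathcal F$ both converge to $\int\rho\,d\Gamma(g)$. Indeed, $\rho$ is continuous, and the nonnegative numbers $R^k[\mathcal E(g\circ F_w)-E(g\circ F_w)]$ have a sum tending to zero.

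*Lower bound.* Fix $g\in\mathcal F$. Apply Lemma A.3 a) to $U=tg|_{V_k}$ with $\eta=o(t^q)$. By Lemma A.5,
$$\liminf_{\varepsilon\downarrow0}S_\varepsilon(h)\ge\int gh\,d\mu-\|h\|_\infty\max_{|w|=k}\operatorname{osc}_{X_w}g-\kappa\,\mathcal E_k^+(g).$$
As $k\to\infty$, the right side tends to $\int gh\,d\mu-\kappa\int\rho\,d\Gamma(g)$.

*Upper bound.* Choose asymptotic maximizers $f_t$ at which the objective is nonnegative. Inequality (16), with $\|h\|_\infty$ in place of $L$, gives
$$\Lambda(f_t)\le Ct^{q-1}\big(\Lambda(f_t)^{1/q}+\Lambda(f_t)\big).$$
Hence $\Lambda(f_t)\le Ct^q$ for small $t$.

Take $g_t$ from Lemma A.2 a), and subtract a constant from $f_t$ and $g_t$ so that $g_t(v_0)=0$. The functions $g_t/t$ have bounded energy. By (13), every sequence $t\to0$ has a subsequence along which they converge uniformly to some $g$. This limit lies in $\mathcal F$, because $\mathcal E$ is a supremum of continuous functionals. Along the subsequence, $f_t/t\to g$ in $L^1$. Lemmas A.3 b) and A.5 give
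$$\liminf t^{-q}\int Df_t\,dP\ge\kappa\,\mathcal E_k^-(g)\qquad\text{for every }k.$$

Letting $k\to\infty$ and combining the two bounds, we obtain
$$\lim_{\varepsilon\downarrow0}S_\varepsilon(h)=\sup_{g\in\mathcal F}\Big\{\int gh\,d\mu-\kappa\int\rho\,d\Gamma(g)\Big\}=\frac{(q\kappa)^{1-a}}a\,\|h\|_{*,\rho}^a .$$
This proves Proposition 3.2 with $\kappa_p=(q\kappa)^{1-a}/a$. ∎
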